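\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Prefix-tuning in Polynomial Time:\\ Computational Benefits of Shared Structure among Prompts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prefix-tuning performs better when its key and value vectors share parameters. The existing explanation compares rates for recovering the prompts, and does not show that a shared prefix is easier to learn as a predictor. We prove that it is, and that the advantage is computational. Consider an attention head with Gaussian inputs in dimension $d$, known pre-trained experts and $L$ unknown prefix experts with bounded keys. If the keys are a known linear function of the values, we learn the head from $n$ noisy examples in polynomial time, with error $\mathrm{poly}(d,L)\,n^{-1/2+o(1)}$. The polynomials have absolute degree, and the prompts need not be separated, linearly independent or of comparable weight. Without sharing, no efficient statistical query algorithm attains error $\mathrm{poly}(d,L)\,n^{-a}$ for any $a>0$. For unbounded keys we obtain an exponential gap at constant accuracy. The mechanism is that sharing makes the softmax normalizer of the prefix satisfy a linear differential equation whose coefficients are observed.
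\end{abstract}

\section{Introduction}

Large pre-trained transformers are commonly adapted by training a few parameters and freezing the rest. Prompt-tuning \cite{lester} adds trainable tokens to the input, and prefix-tuning \cite{liliang} adds trainable keys and values to the attention layers. Both can be viewed as inserting new experts into a frozen mixture of experts (MoE) \cite{le24}.

In practice the new keys and values are usually generated from common parameters. Le et al.\ \cite{le25} asked why this helps. They found that even setting the key prompt equal to the value prompt improves test accuracy substantially, and they attributed the gain to faster convergence of the least squares estimator of the prompts.

Two questions remain. The first concerns prediction. Their lower bound for nonshared prompts splits one expert into two with a common key and opposite perturbations of the value, an operation that leaves the regression function unchanged. It therefore does not bear on test error. The second concerns computation. Their estimator is the global minimizer of a nonconvex loss, and its guarantee has unspecified dependence on the dimension and the prompt length. This paper addresses both questions: \emph{does sharing let an efficient learner predict well in a setting where it otherwise cannot?}

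\textbf{Contribution.} We answer affirmatively for Gaussian inputs. \textbf{(i)} Our main result, Theorem~\ref{thm:main}, is a polynomial-time estimator for shared prefixes with bounded keys, at a nearly parametric rate. To our knowledge it is the first guarantee for learning a prefix that is polynomial jointly in dimension, prompt length and inverse accuracy with no nondegeneracy assumption. \textbf{(ii)} We show that no statistical query algorithm has such a guarantee without sharing (Theorem~\ref{thm:lower}). Our estimator can be implemented with statistical queries, so the separation holds within one model of computation. \textbf{(iii)} For unbounded keys and constant accuracy, the separation is quasi-polynomial versus exponential (Theorems~\ref{thm:lower} and~\ref{thm:cold}). \textbf{(iv)} We show that reparameterization alone does not suffice: the lower bound persists for a sufficiently wide learnable one-layer network.

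\textbf{Organization.} Section~\ref{sec:background} describes the model, and Section~\ref{sec:motivation} the identity behind the algorithm. Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} their limitations. Proofs and related work are in the appendices.

\textbf{Notation.} Let $\gamma=N(0,I_d)$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\op}$ for the operator norm, and $\|\cdot\|_p$ for the $L^p(\gamma)$ norm of a scalar or vector function. The bracket $\ip{\cdot}{\cdot}$ is the entrywise bilinear pairing of tensors or the inner product of $L^2(\gamma)$. The Hermite polynomials $\He_s$ satisfy $\|\He_s\|_2^2=s!$. The letter $c$ denotes absolute constants, and $\kappa_\beta$ constants that depend only on $\beta$. Both may change between occurrences.

\section{Background}\label{sec:background}

\subsection{Prefix-tuning as a mixture of experts}

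An attention head has $N$ pre-trained experts with known scores $s_i(x)$ and outputs $h_i(x)\in\R^d$. Put $D_0=\sum_{i=1}^N e^{s_i}$ and $h_0=D_0^{-1}\sum_{i=1}^N e^{s_i}h_i$, with $D_0=0$ and $h_0=0$ if $N=0$. A prefix $G$ of length $L$ adds experts with biases $b_j$, keys $k_j=Bp_j^K$ and values $v_j=Cp_j^V$. Here $p_j^K,p_j^V$ are the prompts and $B,C$ are frozen matrices. The head computes
\begin{equation}\label{eq:model}
f_G=\frac{D_0h_0+H}{D_0+D},\qquad
D(x)=\sum_{j=1}^Le^{b_j+k_j^\top x},\qquad
H(x)=\sum_{j=1}^Le^{b_j+k_j^\top x}v_j .
\end{equation}
The analysis in \cite{le25} takes quadratic scores and a row vector $C$. We allow general scores and retain the whole output vector.

We say that the prefix has a \emph{shared structure with link} $T\in\R^{d\times d}$ if $k_j=Tv_j$ for all $j$. In the simple linear setting $p_j^K=p_j^V$ of \cite{le25}, this holds with $T=BC^{+}$ whenever $\ker C\subseteq\ker B$, in particular when $C$ is invertible. It also holds for modern Hopfield layers \cite{ramsauer}, where $T$ is a multiple of the identity.

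\subsection{Statistical queries}

A statistical query (SQ) algorithm \cite{kearns} accesses the law of $(X,Y)$ by adaptively choosing functions $\phi$ with values in $[-1,1]$. For each one it receives $\E\phi(X,Y)$ up to an adversarial error of at most $\tau$, the \emph{tolerance}. Estimating such a mean from data takes about $\tau^{-2}$ examples. The model includes moment methods, and gradient methods that tolerate errors of this size in population gradients, under any parameterization of the learner.

\section{Motivation: Sharing as a differential equation}\label{sec:motivation}

Under a shared structure, $TH=\nabla D$. Put $g=Tf_G$. Multiplying \eqref{eq:model} by $(D_0+D)T$ gives
\begin{equation}\label{eq:ode}
\nabla D-gD=D_0\,(g-Th_0).
\end{equation}
This equation is linear in $D$, and the labels give unbiased observations of $g$. Moreover, $D$ is a \emph{positive} sum of exponentials, so a direction spanned by the keys cannot cancel out of its low-order moments. Without sharing, the labels need not determine an equation for $D$ alone, and values of opposite signs can hide such a direction.

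Solving \eqref{eq:ode} over all polynomials of the required degree would cost $d^{\omega(1)}$ as the error tends to zero. We instead refine an approximation $u$ of $D$ in rounds. First, we invert \eqref{eq:ode} approximately, by integrating along random arcs and running a Markov chain. This gives access to Hermite coefficients that are more accurate than those of $u$, although there are too many to list. Second, we use positivity to select polynomially many linear combinations of them. The loss in this compression is \emph{linear} in the error of the coefficients, with a dimension-free constant. As a result each round halves the error.

\section{Theoretical Analysis for Efficient Prompt Learning}\label{sec:theory}

\textbf{Setting.} We observe $n\ge3$ independent copies of $(X,Y)$, where
\[
X\sim\gamma,\qquad Y=f_*(X)+\xi,\qquad \xi\sim N(0,\nu^2I_d)\ \text{independent of }X,
\]
and $f_*=f_{G_*}$ for an unknown prefix of length at most $L$. The \emph{error} of a predictor $\hat f$ is $\|\hat f-f_*\|_2$. Running time counts operations on real numbers. We allow elementary functions, Gaussian and uniform sampling, and evaluation of $D_0$ and $h_0$ at unit cost, and symmetric eigendecomposition at polynomial cost.

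\textbf{Assumptions.} For known $\beta,K\ge1$, we consider two conditions.

\emph{(A.1) (Scales) We have $\|k_j\|\le\beta$, $\|v_j\|\le1$ and $\|h_0(x)\|\le1$ for all $j,x$. Moreover, $K^{-1}\le\sum_je^{b_j}\le K$, $\|D_0\|_4\le K$ and $\nu\le K$.}

\emph{(A.2) (Sharing) There is a known $T$ with $\|T\|_{\op}\le K$ such that $k_j=Tv_j$ and $\|Th_0(x)\|\le\beta$ for all $j,x$.}

The parameter $\beta$ bounds the standard deviation of the prefix logits, which the usual scaling of attention is designed to keep of order one. The parameter $K$ may be polynomial in $d$. Individual weights $e^{b_j}$ may be arbitrarily small, keys may coincide, and $L$ may exceed $d$.

\subsection{Without Shared Structures among Prompts}

\begin{theorem}\label{thm:lower}
Let $N=0$ and $\nu=1$. In each case below, an SQ algorithm that attains the stated error with probability at least $1/2$ for every admissible prefix must make at least $e^{\sqrt d/8}$ queries.
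\begin{itemize}
\item[(i)] \emph{Bounded keys.} Fix any integer $t\ge1$. The prefix satisfies (A.1) with $\beta=K=1$ and has length $L_t$. The tolerance is $d^{-t/8}$, the error is $c_td^{-1/8}$, and $d\ge d_t$. Here $L_t,c_t,d_t$ are suitable positive constants depending only on $t$.
\item[(ii)] \emph{Unbounded keys.} The dimension exceeds an absolute constant, $3\le L\le\sqrt d/(4\log d)$, and $\|v_j\|\le1$. The tolerance is $d^{-(L-2)/8}$ and the error is $1/2$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part (i) excludes every polynomial rate. Suppose that, for some $a,c>0$ and all $n$, error $O((dL)^cn^{-a})$ were attainable with $O((dLn)^c)$ queries of tolerance $n^{-c}$. Taking $n=\lceil d^{(c+1)/a}\rceil$ and $t>8c(c+1)/a$ gives a contradiction for large $d$. The obstacle is computational. The hard families have at most $e^{\sqrt d/4}$ members, so exhaustive search learns them to error $\varepsilon$ from $O(\sqrt d/\varepsilon^2)$ examples.

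Part (i) also applies to two reparameterizations allowed in \cite{le25}. First, let $p^K=p^V$, but take the scalar output $C=e_1^\top$ and $B=I-e_1e_1^\top$. This class contains every scalar nonshared prefix in dimension $d-1$. Second, let $B=C=I$, $p^K=\tanh(W_1p)$ and $p^V=\tanh(W_2p)$, with learnable $W_1,W_2$ and $\dim p\ge L$. Taking $p_j=e_j$ realizes all keys and values with entries in $(-1,1)$. Each class contains the hard instances, so some condition relating keys to observed values is needed.

\subsection{With Shared Structures among Prompts}

\subsubsection{Bounded keys}

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ with the following property. For every $\beta\ge1$, there is a randomized algorithm with running time $\kappa_\beta(dLKn)^c$ whose output $\hat f$, under (A.1) and (A.2), satisfies
\[
\|\hat f-f_*\|_2\le\kappa_{\beta,\eta}\,(dLK)^c\,n^{-1/2+\eta}\qquad\text{for every }\eta>0
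\]
with probability at least $0.9$. The predictor can be evaluated within the same time bound. The same guarantee holds when the examples are replaced by $\kappa_\beta(dLKn)^c$ statistical queries of tolerance $n^{-2}$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The exponent $1/2$ is optimal, since the case $N=0$, $L=1$ is the estimation of a Gaussian mean. The instances in Theorem~\ref{thm:lower}(i) satisfy (A.1), so the difference between the two theorems is exactly the sharing condition (A.2).

\subsubsection{Unbounded keys}

The constant $\kappa_\beta$ grows rapidly with $\beta$. When the keys are proportional to the values, a simpler argument gives a weaker guarantee that holds at every temperature.

\begin{theorem}\label{thm:cold}
Let $N=0$, $\nu\le1$, $L\ge2$, $\|v_j\|\le1$ and $k_j=\lambda v_j$, where $\lambda\ge0$ and the biases are arbitrary and unknown. For $\varepsilon\in(0,1)$, error $\varepsilon$ is attainable with probability $0.9$ in sample size and time $(dL^{(\log L)/\varepsilon^4})^c$. The same bound holds for the number of queries and the inverse tolerance of an SQ algorithm.
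\end{theorem}

The proof is in Appendix~\ref{app:cold}. Take $\varepsilon=1/2$ and $L=\lfloor\sqrt d/(4\log d)\rfloor$. A shared prefix then costs $e^{O(\log^2d)}$, whereas a nonshared prefix requires $e^{\Omega(\sqrt d)}$ queries or tolerance $e^{-\Omega(\sqrt d)}$. For $L\le e^{\sqrt{\log d}}$, the comparison is $d^{O(1)}$ against $d^{\Omega(L)}$.

\section{Discussion and Conclusion}\label{sec:discussion}

A known linear link from values to keys changes the worst-case complexity of learning a prefix from superpolynomial to polynomial. This benefit concerns prediction and does not depend on whether the prompts are identifiable.

The results have several limitations. The inputs are Gaussian, and we observe the vector output of one head. The condition $\ker C\subseteq\ker B$ generally fails for an individual low-rank head whose key and value matrices are unrelated. Our predictor replaces $D$ and $H$ by polynomials, so it is not itself a prefix, and its constants are far from practical. The lower bounds apply to SQ algorithms. We do not analyze gradient descent, and the empirical benefit of a wide learnable reparameterization still needs another explanation. Natural next questions are whether a prefix can be returned in polynomial time, and whether $\kappa_\beta$ can be made polynomial in $\beta$.

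\appendix
\begin{center}\Large\bf Supplement to ``Prefix-tuning in Polynomial Time''\end{center}

Appendix~\ref{app:proofs} proves the theorems. Appendix~\ref{app:additional} proves three lemmas used for Theorem~\ref{thm:main}, and Appendix~\ref{app:related} discusses related work.

\section{Proofs}\label{app:proofs}

We first record standard facts; see \cite{odonnell} for Gaussian analysis.

\textbf{Hermite tensors.} For a tensor $\varphi$ of order $s$, put
\[
\psi_{\varphi,z}(x)=\mathrm{Re}\,\ip{\varphi}{(x+\mathrm iz)^{\otimes s}}/\sqrt{s!},\qquad \psi_\varphi=\E_{z\sim\gamma}\,\psi_{\varphi,z}.
\]
The Hermite tensors of $u\in L^2(\gamma)$ are the symmetric tensors $u_{[s]}$ defined by $\ip{u_{[s]}}{\varphi}=\ip{u}{\psi_\varphi}$. For smooth $u$ with integrable derivatives, $u_{[s]}=\E\nabla^su/\sqrt{s!}$. We have
\[
\|u\|_2^2=\sum_s\|u_{[s]}\|^2,\qquad \ip{\nabla u}{\nabla u'}=\sum_ss\ip{u_{[s]}}{u'_{[s]}}.
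\]
The only nonzero Hermite tensor of $\psi_\varphi$ is the symmetrization of $\varphi$. For independent $X,Z\sim\gamma$, we have $\E\psi_{\varphi,Z}(X)^2\le2^s\|\varphi\|^2$. Hypercontractivity states that $\|u\|_p\le(p-1)^{s/2}\|u\|_2$ for $p\ge2$ and polynomials $u$ of degree at most $s$.

\textbf{Eigenvectors.} Let $\Sigma\succeq0$, let $\hat\Sigma$ be symmetric, and let $Q$ project onto the orthogonal complement of the top $r$ eigenvectors of $\hat\Sigma$ (with $Q=0$ if $r$ is at least the dimension). Weyl's inequality gives
\begin{equation}\label{eq:weyl}
\|Q\Sigma Q\|_{\op}\le\lambda_{r+1}(\Sigma)+2\|\hat\Sigma-\Sigma\|_{\op}.
\end{equation}

\textbf{Hold-out selection.} Suppose that a regression function $F$ and candidates $F_1,\dots,F_M$ are bounded in norm by $R$, and that the noise is Gaussian with covariance at most $\sigma^2I$. Let $\hat F$ be the candidate with least squared loss on $n'$ fresh examples. Bernstein's inequality and a union bound give, with probability $0.999$,
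\begin{equation}\label{eq:holdout}
\|\hat F-F\|_2^2\le3\min_i\|F_i-F\|_2^2+c(R^2+\sigma^2)\log(2M)/n'.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\textbf{Step 1 - Hiding a direction.} By Hoeffding's inequality and a union bound, there is a set $\mathcal U\subset\{\pm d^{-1/2}\}^d$ of size $\lfloor e^{\sqrt d/4}\rfloor$ with $|u^\top u'|\le d^{-1/4}$ for distinct members. Given $F:\R\to[-1,1]$, put $f_u(x)=F(u^\top x)e_1$. Suppose that, for distinct $u,u'\in\mathcal U$,
\begin{equation}\label{eq:pair}
\sum_{a\ge1}\frac{|\Cov(F(u^\top X)^a,F(u'^\top X)^a)|}{a!}<\frac{\tau^2}2,\qquad\|f_u-f_{u'}\|_2>2\varepsilon.
\end{equation}
Under $f_u$, the density of $(X,Y)$ relative to $\gamma\otimes\gamma$ is $\ell_u(x,y)=\sum_{a\ge0}F(u^\top x)^a\He_a(y_1)/a!$. Its average over $x$ is a probability density $\bar\ell$ that does not depend on $u$. The functions $\ell_u-\bar\ell$ have squared $L^2(\gamma\otimes\gamma)$ norm at most $2$. By \eqref{eq:pair}, their pairwise inner products are at most $\tau^2/2$ in absolute value.

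Suppose that a query $\phi$ has $|\ip{\phi}{\ell_u-\bar\ell}|>\tau$ for $M$ values of $u$. Summing these functions with the appropriate signs and applying Cauchy--Schwarz gives $M^2\tau^2\le2M+M^2\tau^2/2$. Hence $M\le4/\tau^2$.

Let the oracle answer according to $\bar\ell$ whenever that answer is valid. Fix the randomness of an algorithm making $n_q$ queries. Its output is then the same for all but $4n_q/\tau^2$ values of $u$, and this output has error at most $\varepsilon$ for at most one $u$. For uniform $u\in\mathcal U$, its success probability is therefore at most $(1+4n_q/\tau^2)/|\mathcal U|$. If $\tau^2\ge e^{-\sqrt d/16}$ and $d$ is large, success probability $1/2$ forces $n_q\ge e^{\sqrt d/8}$. Both tolerances in the theorem satisfy this condition, so it remains to construct $F$.

\textbf{Step 2 - Bounded keys.} Let $Z\sim N(0,1)$. We construct a nonconstant one-dimensional prefix function $q$ with
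\begin{equation}\label{eq:hide}
\E[q(Z)^a\He_s(Z)]=0\qquad(1\le a,s\le t).
\end{equation}
Lyapunov's theorem states that the range of a finite nonatomic vector measure is convex. It gives a partition of $\R$ into sets $A_0,\dots,A_t$ of equal Gaussian measure, on each of which $\He_1,\dots,\He_t$ integrate to zero. Thus $q_0=\sum_ii\mathbf 1_{A_i}$ satisfies \eqref{eq:hide}.

The $t^2$ functions $\phi_{a,s}=aq_0^{a-1}\He_s$ are linearly independent. Indeed, a vanishing combination restricts on $A_i$ to a polynomial that vanishes on a set of positive measure. Its coefficients $y_{a,s}$ therefore satisfy $\sum_ay_{a,s}ai^{a-1}=0$ for all $i,s$, which forces $y=0$. Consequently the polynomial map
\[
y\longmapsto\Big(\E\Big[\Big(q_0+\sum_{a',s'}y_{a',s'}\phi_{a',s'}\Big)^a\He_s\Big]\Big)_{1\le a,s\le t}
\]
vanishes at $0$, and its Jacobian there is the invertible Gram matrix of the $\phi_{a,s}$. By H\"older's inequality, its coefficients depend continuously on $q_0$ and the $\phi_{a,s}$ in $L^{2t}$. By the implicit function theorem, any linear space containing sufficiently good $L^{2t}$ approximations of these functions contains a solution of \eqref{eq:hide} close to $q_0$. Such a solution is nonconstant.

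Polynomials are dense in Gaussian $L^{2t}$, so polynomials of degree at most some $r$ suffice. By dominated convergence, so do polynomials of degree at most $r$ in $\lambda\tanh(z/\lambda)$, for a large $\lambda\ge2r$. This last space has the Bernstein basis
\[
\pi_j(z)=\binom rj\frac{e^{2jz/\lambda}}{(1+e^{2z/\lambda})^r},\qquad0\le j\le r.
\]
These are softmax weights with slopes $2j/\lambda\in[0,1]$ and $e^{b_j}=2^{-r}\binom rj$. After rescaling, we obtain a nonconstant solution $q=\sum_jy_j\pi_j$ with $|y_j|\le1$.

Set $L_t=r+1$ and $F=d^{-1/8}q$. Then $f_u$ is a prefix with keys $2ju/\lambda$ and values $d^{-1/8}y_je_1$. For $a\le t$, \eqref{eq:hide} and the Hermite expansion bound the covariance in \eqref{eq:pair} by $|u^\top u'|^{t+1}\le d^{-(t+1)/4}$. For $a>t$, the same bound follows from $|F|\le d^{-1/8}$. Also, $\|f_u-f_{u'}\|_2^2\ge2(1-d^{-1/4})\Var F(Z)$. For large $d$, \eqref{eq:pair} thus holds with $\tau=d^{-t/8}$ and $\varepsilon=\frac12d^{-1/8}(\Var q(Z))^{1/2}$. This proves (i).

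\textbf{Step 3 - Unbounded keys.} The Hobby--Rice theorem \cite{hobby} states that any $r$ integrable functions on an interval are orthogonal to some $\pm1$-valued function with at most $r$ sign changes. After the Gaussian quantile transformation, it gives a $\pm1$-valued step function $q$ with at most $L$ pieces that is orthogonal to $\He_0,\dots,\He_{L-2}$. Every power of $q$ equals $q$ or $1$. Hence for $F=q$, the sum in \eqref{eq:pair} is at most $2d^{-(L-1)/4}$ and the squared distance is at least $2(1-d^{-1/4})$. For large $d$, both strict inequalities hold with $\tau=d^{-(L-2)/8}$ and $\varepsilon=1/2$.

Let $z_1<z_2<\cdots$ be the breakpoints of $q$. Give expert $j$ the score $\lambda\sum_{i<j}(z-z_i)$ and the value of $q$ on its $j$th piece. The resulting prefix function converges to $q$ almost everywhere as $\lambda\to\infty$. Since $\mathcal U$ is finite, it satisfies \eqref{eq:pair} for some finite $\lambda$. This proves (ii). \qed

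\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $g=Tf_*$, so that $\|g(x)\|\le\beta$. Define
\[
w_j=e^{b_j+\|k_j\|^2/2},\qquad m=\sum_jw_j=\E D,\qquad M_s=\sum_jw_jk_j^{\otimes s}.
\]
Then $D_{[s]}=M_s/\sqrt{s!}$ and $H_{[s]}=\sum_jw_jk_j^{\otimes s}\otimes v_j/\sqrt{s!}$. We run the procedure below for every $(\tilde m,\tilde\nu)$ in a grid of mesh $n^{-1/2}$ on $[K^{-1},Ke^{\beta^2/2}]\times[0,K]$, and select among the outputs using one third of the sample. By \eqref{eq:holdout}, it suffices to analyze one run with $|\tilde m-m|,|\tilde\nu-\nu|\le n^{-1/2}$.

We use three lemmas, proved in Appendix~\ref{app:additional}.

\begin{lemma}[Warm start]\label{lem:warm}
For every $\theta_0>0$ there is $\kappa=\kappa(\beta,\theta_0)$ such that the following holds if $n\ge\kappa(dK)^c$. From one third of the sample, in time $\kappa(dKn)^c$, one can construct $\hat g$ with $\sup_x\|\hat g(x)\|\le\beta$ such that $\|\hat g-g\|_4\le\theta_0$ with probability $0.99$. It can be evaluated in time $\kappa d^c$.
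\end{lemma}

\begin{lemma}[Inversion]\label{lem:invert}
For every $\theta>0$ there is $\kappa=\kappa(\beta,\theta)$, independent of $d$, with the following property. For every Borel $\hat g:\R^d\to\R^d$ bounded in norm by $\beta$, there is a linear map $\Psi$ from functions to vector fields such that $\|\Psi\phi\|_4\le\kappa\|\phi\|_8$ and
\[
\big|\ip{\Delta}{\phi}-\ip{\nabla\Delta-\hat g\Delta}{\Psi\phi}\big|\le\big(\theta\|\Delta\|_2+\kappa|\E\Delta|\big)\|\phi\|_8
\]
for all $\phi\in L^8(\gamma)$ and all $C^1$ functions $\Delta$ with $\Delta,\nabla\Delta\in L^2(\gamma)$. Moreover, with $\kappa(dn)^c$ operations and evaluations of $\hat g$ and $\phi$, one can sample a vector $V(x)$ such that, for $X\sim\gamma$,
\[
(\E\|V(X)\|^4)^{1/4}\le\kappa\sqrt d\,\|\phi\|_8,\qquad\big\|\E[V(X)\mid X]-\Psi\phi(X)\big\|_2\le\kappa\sqrt{d/n}\,\|\phi\|_8 .
\]
\end{lemma}

In the next lemma, tensors of order $2t$ are regarded as matrices on $(\R^d)^{\otimes t}$.

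\begin{lemma}[Compression]\label{lem:compress}
Set $\Pi_0=1$. For $t=1,\dots,S$, put $\bar\Pi_t=\Pi_{t-1}\otimes I_d$, and let $A_t$ be a symmetric operator on the range of $\bar\Pi_t$ with $\|A_t-\bar\Pi_tD_{[2t]}\bar\Pi_t\|\le\delta_t$. Let $\Pi_t$ project onto the $L$ eigenvectors of $A_t$ with eigenvalues of largest modulus (all of them if there are fewer), and put $E_t=\bar\Pi_t-\Pi_t$. For $1\le s\le S$,
\[
\Gamma_s=\Pi_s+\sum_{t\le s}E_t\otimes\Pi_{s-t}+\sum_{t+t'\le s}E_t\otimes E_{t'}\otimes\Pi_{s-t-t'}
\]
is an orthogonal projector of rank at most $3s^2L^3d^2$. Letting it act on the first $s$ indices of $H_{[s]}$, we have
\[
\|(I-\Gamma_s)D_{[s]}\|^2,\ \|(I-\Gamma_s)H_{[s]}\|^2\le\alpha_s\max_{t\le s}\delta_t^2,\qquad\alpha_s:=4s^3\max_{r\ge s/3}\frac{(4\beta^2)^r}{r!}.
\]
\end{lemma}

\textbf{Step 1 - Parameters.} The sequence $(\alpha_s)$ is summable. Choose an integer $s_0\ge32\beta^2$ with $\sum_{s>s_0}\alpha_s\le1$, and then $\vartheta>0$ with
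\[
\vartheta^2\Big(2s_0+\sum_s\alpha_s\Big)\le\frac1{64}.
\]
Let $\kappa$ be the constant of Lemma~\ref{lem:invert} for $\theta=\vartheta/(2\cdot7^{s_0})$. Obtain $\hat g$ from Lemma~\ref{lem:warm} with $\theta_0=\theta/\kappa$, and let $\Psi$ be the corresponding map. All these constants depend only on $\beta$.

Let $S\ge2s_0$ be the least integer with $\sum_{s>S}\beta^{2s}/s!\le1/n$. The parts of $D$ and $H$ of Hermite degree above $S$ then have $L^2$ norm at most $mn^{-1/2}$. For each $\lambda>1$ the sum is at most $\lambda^{-S}e^{\lambda\beta^2}$, so
\begin{equation}\label{eq:S}
e^S\le\kappa_{\beta,\eta}\,n^\eta\qquad\text{for every }\eta>0.
\end{equation}
Call a quantity \emph{moderate}, and denote it by $\Lambda$, if it is at most $\kappa_\beta(dLKe^S\log n)^c$. Since our predictors have error at most $2$, we may assume that $n$ exceeds any of the finitely many moderate bounds that occur below.

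The procedure estimates a moderate number of scalar means, each of a variable with moderate second moment. We give each mean a fresh batch from the remaining third of the sample. By Chebyshev's inequality, applied conditionally on the past, all estimates are accurate to $\Lambda n^{-1/2}$ with probability $0.99$.

Call a tensor $\varphi$ \emph{explicit} if $\zeta\mapsto\ip{\varphi}{\zeta^{\otimes s}}$ and its gradient can be evaluated in moderate time. In the eigenbasis of $A_t$, the coordinates of $\Pi_t\zeta^{\otimes t}$ and $E_t\zeta^{\otimes t}$ are obtained by applying a stored matrix of size at most $Ld\times Ld$ to those of $(\Pi_{t-1}\zeta^{\otimes(t-1)})\otimes\zeta$. Hence the ranges of $\bar\Pi_t\otimes\bar\Pi_t$ and $\Gamma_s$ have explicit orthonormal bases. No full tensor is ever stored.

\textbf{Step 2 - Correcting the coefficients.} Suppose that $u$ is a polynomial of degree at most $S$ that we can evaluate together with its gradient. Put $\Delta=u-D$ and $\delta=\|\Delta\|_2$, and assume that $\delta$ is moderate and $|\E\Delta|\le\Lambda n^{-1/2}$. By \eqref{eq:ode}, the observable vector
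\[
R_u=\nabla u(X)-u(X)TY-D_0(X)\,T(Y-h_0(X))
\]
has conditional mean $r_u=\nabla\Delta-g\Delta$ given $X$. Define tensors $\tilde D_s$ by
\[
\ip{\tilde D_s}{\varphi}=\ip{u}{\psi_\varphi}-
\begin{cases}\ip{r_u}{\Psi\psi_\varphi},&1\le s\le2s_0,\\[2pt] s^{-1}\ip{r_u}{\nabla\psi_\varphi},&s>2s_0.\end{cases}
\]

For $s\le2s_0$, H\"older's inequality gives $|\ip{(\hat g-g)\Delta}{\Psi\psi_\varphi}|\le\theta\delta\|\psi_\varphi\|_8$. Since $\|\psi_\varphi\|_8\le7^{s_0}\|\varphi\|$, Lemma~\ref{lem:invert} yields
\begin{equation}\label{eq:low}
\|\tilde D_s-D_{[s]}\|\le\vartheta\delta+\Lambda n^{-1/2}\qquad(1\le s\le2s_0).
\end{equation}
For $s>2s_0$, the identity $\ip{\nabla\Delta}{\nabla\psi_\varphi}=s\ip{\Delta}{\psi_\varphi}$ gives $\ip{\tilde D_s-D_{[s]}}{\varphi}=s^{-1}\ip{g\Delta}{\nabla\psi_\varphi}$. The field $\nabla\psi_\varphi$ has pure Hermite degree $s-1$ and norm at most $\sqrt s\|\varphi\|$. Therefore
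\begin{equation}\label{eq:high}
\sum_{s>2s_0}\|\tilde D_s-D_{[s]}\|^2\le\frac{\|g\Delta\|_2^2}{2s_0}\le\frac{\delta^2}{64}.
\end{equation}

For an explicit unit tensor $\varphi$ of order $s\le2S$, we can estimate $\ip{\tilde D_s}{\varphi}$ to accuracy $\Lambda n^{-1/2}$. For each example, replace $r_u$ by $R_u$, replace $\psi_\varphi$ by $\psi_{\varphi,Z}$ with a fresh $Z\sim\gamma$, and replace $\Psi$ by its sampler. Every factor has a moderate fourth moment, by hypercontractivity and (A.1)--(A.2), so the products have moderate second moments. The only bias comes from the sampler, and it is at most $\Lambda n^{-1/2}$.

\textbf{Step 3 - Halving the error.} For $t=1,\dots,S$ in turn, estimate the entries of $\bar\Pi_t\tilde D_{2t}\bar\Pi_t$ and symmetrize to obtain $A_t$. By \eqref{eq:low} and \eqref{eq:high}, Lemma~\ref{lem:compress} applies with
\[
\delta_t\le\vartheta\delta+\Lambda n^{-1/2}\quad(t\le s_0),\qquad\delta_t\le\delta/8+\Lambda n^{-1/2}\quad(\text{all }t).
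\]
Next estimate the coordinates of $\Gamma_s\tilde D_s$, obtaining explicit tensors $\varphi_s$ for $1\le s\le S$. The decomposition
\[
\Gamma_s\tilde D_s-D_{[s]}=\Gamma_s(\tilde D_s-D_{[s]})-(I-\Gamma_s)D_{[s]}
\]
is orthogonal. It follows that
\begin{align*}
\Big(\sum_{s=1}^S\|\varphi_s-D_{[s]}\|^2\Big)^{1/2}
&\le\Big(2s_0\vartheta^2+\frac1{64}+\vartheta^2\sum_{s\le s_0}\alpha_s+\frac1{64}\sum_{s>s_0}\alpha_s\Big)^{1/2}\delta+\Lambda n^{-1/2}\\
&\le\delta/2+\Lambda n^{-1/2}.
\end{align*}
Draw fresh $z_1,\dots,z_n\sim\gamma$ and set
\[
u'=\tilde m+\frac1n\sum_{a=1}^n\sum_{s=1}^S\psi_{\varphi_s,z_a}.
\]
The expected squared $L^2$ distance from $u'$ to $\tilde m+\sum_s\psi_{\varphi_s}$ is at most $\Lambda/n$. By Markov's inequality, this distance is at most $\Lambda n^{-1/2}$ in all rounds with probability $0.99$. Symmetrizing $\varphi_s$ does not increase its distance to $D_{[s]}$. Hence
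\begin{equation}\label{eq:contract}
\|u'-D\|_2\le\delta/2+\Lambda n^{-1/2},\qquad|\E u'-m|\le\Lambda n^{-1/2}.
\end{equation}

Start from the constant $u=\tilde m$, whose error $\delta^{(0)}$ is moderate, and perform $\lceil\log_2n\rceil$ rounds. The second-moment bounds depend on $u$ only through its degree and $\|u\|_2$. The bound on $|\E u'-m|$ depends only on the norms of the $\varphi_s$. By induction the error never exceeds $\delta^{(0)}+2$, so one value of $\Lambda$ serves in \eqref{eq:contract} for all rounds. The description of $u'$ does not contain $u$, so its size does not grow. Both before and after the last round, $\|u-D\|_2\le\Lambda n^{-1/2}$.

\textbf{Step 4 - From the normalizer to the predictor.} By \eqref{eq:model},
\[
\E[(D_0+u)Y-D_0h_0\mid X]=H+(u-D)f_*,
\]
which is within $\Lambda n^{-1/2}$ of $H$ in $L^2$. Estimate its mean and the projections of its Hermite tensors under the $\Gamma_s$ of the last round, and assemble a polynomial $\hat H$ as in Step 3. Lemma~\ref{lem:compress} gives $\|\hat H-H\|_2\le\Lambda n^{-1/2}$.

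We use the following estimate for quotients, here and in Lemma~\ref{lem:warm}. Let $F=(U_0+U)/(D_0+D)$ be a vector function bounded in norm by $R$. Let $\hat F$ be the projection of $(U_0+\hat U)/(D_0+u)$ onto the ball of radius $R$, with $\hat F=0$ where the denominator vanishes. Separating the cases $|u-D|\le D/2$ and $|u-D|>D/2$ gives the pointwise bound
\[
\|\hat F-F\|\le\min\big\{2R,\ 4(\|\hat U-U\|+R|u-D|)/D\big\}.
\]
By Jensen's inequality, $D(x)\ge m\exp(\bar k^\top x-\beta^2/2)$, where $\bar k=\sum_jw_jk_j/m$ has norm at most $\beta$. Thus, for every $z>0$,
\begin{equation}\label{eq:quotient}
\|\hat F-F\|_2\le4m^{-1}e^{\beta z+\beta^2/2}\big(\|\hat U-U\|_2+R\|u-D\|_2\big)+2Re^{-z^2/4}.
\end{equation}

Let $\hat f$ be the projection of $(D_0h_0+\hat H)/(D_0+u)$ onto the unit ball. Taking $z=\sqrt{2\log n}$ gives
\[
\|\hat f-f_*\|_2\le\Lambda\,e^{\beta\sqrt{2\log n}}\,n^{-1/2}.
\]
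Together with \eqref{eq:S}, this is the claimed error bound. The total failure probability is below $0.1$. The work over all grid points is $\Lambda n^c\le\kappa_\beta(dLKn)^c$.

\textbf{Step 5 - Statistical queries.} The data are used only to estimate means of variables with moderate second moments. This includes the warm start and the hold-out losses. Internal randomness can be removed from a query by averaging over $n$ independent seeds, at an error of $\Lambda n^{-1/2}$ as in Step 1. If a query has second moment at most $\Lambda^2$, clipping it at $\Lambda/\sqrt\tau$ and rescaling determines its mean to within $2\Lambda\sqrt\tau$. With $\tau=n^{-2}$ this is $2\Lambda/n$, which suffices for every step, including the comparison of squared losses. \qed

\subsection{Proof of Theorem~\ref{thm:cold}}\label{app:cold}

Write $f=f_*$. Its Jacobian is $\lambda$ times the covariance of the values under the softmax weights, so it is symmetric and positive semidefinite. Gaussian integration by parts gives
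\[
\E\|\nabla f\|\le\E\tr\nabla f=\E[X^\top f(X)]\le\E\max_jv_j^\top X\le\sqrt{2\log L}.
\]
Let $X_t=X\cos t+X'\sin t$, where $X'\sim\gamma$ is independent of $X$. The vectors $X_t$ and $\dot X_t$ are independent standard Gaussians. Since $\|f(x)\|\le1$,
\[
2\sum_s(1-\cos^st)\|f_{[s]}\|^2=\E\|f(X_t)-f(X)\|^2\le2\E\|f(X_t)-f(X)\|\le2t\sqrt{2\log L}.
\]
Take $r=\lceil256(\log L)/\varepsilon^4\rceil$ and $t=r^{-1/2}$. The Hermite truncation $p$ of $f$ at degree $r$ then satisfies $\|f-p\|_2^2\le4\sqrt{(\log L)/r}\le\varepsilon^2/4$.

The matrix $\E ff^\top=\E YY^\top-\nu^2I$ has rank at most $L$. Estimate $\E YY^\top$ to operator error $\rho$, and let $Q$ project onto the complement of the top $L$ eigenvectors. By \eqref{eq:weyl}, $\|Qf\|_2^2\le2L\rho$. The Jacobian of $p$ is a Hermite truncation of $\nabla f$, so it is symmetric. Put $\bar p=\E[p\mid(I-Q)X]$. The Gaussian Poincar\'e inequality gives
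\[
\|p-\bar p\|_2^2\le\E\|(\nabla p)Q\|^2=\E\|Q\nabla p\|^2\le r\|Qf\|_2^2\le2rL\rho.
\]
Choose $\rho=\varepsilon^2/(32rL)$, so that $\|f-\bar p\|_2\le3\varepsilon/4$.

The function $\bar p$ is the projection of $f$ onto polynomials of degree at most $r$ in at most $L$ known Gaussian coordinates. It has at most $d(L+1)^r$ coefficients in an orthonormal basis. Each is the mean of an observable variable with second moment at most $2$. Estimating them on fresh data to total error $\varepsilon/4$ proves the theorem. The SQ version follows by clipping, as in Step 5 above. \qed

\section{Additional Proofs}\label{app:additional}

\subsection{Proof of Lemma~\ref{lem:warm}}

Let $\rho\in(0,1)$ be chosen at the end, depending only on $\beta$ and $\theta_0$. In this proof $\kappa_\beta$ does not depend on $\rho$. For $n\ge\kappa(dK)^c$ we have $|\tilde m/m-1|\le\rho$, and by Chebyshev's inequality the two matrix estimates below have the required accuracy with probability $0.995$.

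\textbf{Step 1 - A subspace of bounded dimension.} The matrix $\Sigma=\E gg^\top=\E[TY(TY)^\top]-\nu^2TT^\top$ has trace at most $\beta^2$. Using $\tilde\nu$, estimate it to operator error $\rho$. Let $Q_0$ project onto the complement of the top $\lceil1/\rho\rceil$ eigenvectors. By \eqref{eq:weyl}, $\|Q_0\Sigma Q_0\|_{\op}\le3\beta^2\rho$.

Integration by parts and \eqref{eq:ode} give
\[
M_2=\E[\nabla D\,X^\top]=\E[DgX^\top]+\E[D_0\,T(Y-h_0)X^\top].
\]
For unit vectors $a,a'$ with $Q_0a=a$,
\[
|\E[D\,(a^\top g)(a'^\top X)]|\le\|D\|_4\,\|a^\top g\|_2\,\|a'^\top X\|_4\le\kappa_\beta m\sqrt\rho.
\]
The second term in the formula for $M_2$ is observable. We therefore obtain a symmetric estimate of $Q_0M_2Q_0$ with operator error $\kappa_\beta m\sqrt\rho$. Within the range of $Q_0$, let $Q$ project onto the complement of its top $\lceil1/\rho\rceil$ eigenvectors. Since $\tr M_2\le m\beta^2$, \eqref{eq:weyl} gives $\|QM_2Q\|_{\op}\le\kappa_\beta m\sqrt\rho$. Hence
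\[
\|QM_2Q\|\le\big(\|QM_2Q\|_{\op}\tr M_2\big)^{1/2}\le\kappa_\beta m\rho^{1/4}.
\]

\textbf{Step 2 - Reduction to this subspace.} Put $\bar D=\E[D\mid(I-Q)X]$ and $\chi(y)=(1+y)e^y$. Conditional expectation applies the orthogonal projector $(I-Q)^{\otimes s}$ to $D_{[s]}$, so
\begin{align*}
\|D-\bar D\|_2^2+\|\nabla(D-\bar D)\|_2^2
&=\sum_{i,j}w_iw_j\big[\chi(k_i^\top k_j)-\chi(k_i^\top(I-Q)k_j)\big]\\
&\le\kappa_\beta\sum_{i,j}w_iw_j|k_i^\top Qk_j|\le\kappa_\beta m\|QM_2Q\|\le\kappa_\beta m^2\rho^{1/4}.
\end{align*}

\textbf{Step 3 - A finite search.} The function $\bar D/m$ depends on at most $2\lceil1/\rho\rceil$ known coordinates, and its $s$th Hermite tensor has norm at most $\beta^s/\sqrt{s!}$. Truncating the degree and placing the coefficients on a grid gives a list of polynomials whose size depends only on $\beta$ and $\rho$. After multiplication by $\tilde m$, one member $u$ satisfies
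\[
\|u-D\|_2+\|\nabla u-\nabla D\|_2\le\kappa_\beta m\rho^{1/8}.
\]
For each member, project $(D_0Th_0+\nabla u)/(D_0+u)$ onto the ball of radius $\beta$. We have $g=(D_0Th_0+\nabla D)/(D_0+D)$. By \eqref{eq:quotient} with $z=\sqrt{\log(1/\rho)}$, the best candidate has $L^2$ error bounded by a function of $(\beta,\rho)$ that tends to zero with $\rho$. Select $\hat g$ by \eqref{eq:holdout}, using the labels $TY$. Since $\|\hat g-g\|_4^2\le2\beta\|\hat g-g\|_2$, a sufficiently small $\rho$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:invert}}

\textbf{Step 1 - Integration along arcs.} For $x,x'\in\R^d$ and $t\in[0,\pi/2]$, put $x_t=x\cos t+x'\sin t$ and
\[
\omega_t(x,x')=\int_t^{\pi/2}\hat g(x_s)^\top\dot x_s\,ds,\qquad a(x,x')=\frac{e^{\omega_0(x,x')}}{1+e^{\omega_0(x,x')}}.
\]
Exchanging $x$ and $x'$ reverses the arc, so $a(x',x)=1-a(x,x')$. For independent $X,X'\sim\gamma$, the pair $(X_t,\dot X_t)$ has law $\gamma\otimes\gamma$. Jensen's inequality therefore gives
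\begin{equation}\label{eq:mgf}
\E e^{\lambda\omega_t(X,X')}\le e^{\pi^2\lambda^2\beta^2/8}\qquad(\lambda\in\R).
\end{equation}
Put $\hat r=\nabla\Delta-\hat g\Delta$. The absolutely continuous function $t\mapsto e^{\omega_t}\Delta(x_t)$ has derivative $e^{\omega_t}\hat r(x_t)^\top\dot x_t$. Integrating it and multiplying by $a(x',x)$ gives
\begin{equation}\label{eq:balance}
a(x',x)\Delta(x')-a(x,x')\Delta(x)=a(x',x)\int_0^{\pi/2}e^{\omega_t}\hat r(x_t)^\top\dot x_t\,dt.
\end{equation}

Let $P$ be the Markov kernel that, from $x$, proposes $X'\sim\gamma$ and accepts it with probability $a(x,X')$. Multiply \eqref{eq:balance} by $(\phi(x')-\phi(x))/2$ and average over $\gamma\otimes\gamma$. The result is
\[
\ip{\Delta}{(I-P)\phi}=\ip{\hat r}{\Psi_0\phi},
\]
where
\[
\Psi_0\phi(y)=\frac12\int_0^{\pi/2}\E\big[a(X',X)\,e^{\omega_t}\,(\phi(X')-\phi(X))\,\dot X_t\;\big|\;X_t=y\big]\,dt.
\]
For a scalar random variable $\zeta$, Bessel's inequality gives $\|\E[\zeta\dot X_t\mid X_t]\|^2\le\E[\zeta^2\mid X_t]$. With H\"older's inequality and \eqref{eq:mgf}, this gives the dimension-free bound $\|\Psi_0\phi\|_4\le\kappa_\beta\|\phi\|_8$.

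Define $\Psi=\sum_{i=0}^{J-1}\Psi_0P^i$, with $J$ chosen below. Telescoping yields
\begin{equation}\label{eq:telescope}
\ip{\Delta}{\phi}-\ip{\hat r}{\Psi\phi}=\ip{\Delta}{P^J\phi}.
\end{equation}
If the chain $(Z_i)$ starts from $\gamma$, then $Z_i$ is one of $i+1$ standard Gaussian vectors. Thus $\E|\phi(Z_i)|^p\le(i+1)\|\phi\|_p^p$. This bounds $\|\Psi\phi\|_4$ and $|\E P^J\phi|$ by a multiple of $\|\phi\|_8$ that depends only on $\beta$ and $J$. By \eqref{eq:telescope}, it remains to ensure that $\Var(P^J\phi)\le\theta^2\|\phi\|_8^2$.

\textbf{Step 2 - Mixing.} For $R>0$, call $x$ \emph{bad} if $\Pr(\omega_0(x,X')\le-R)>1/4$. By \eqref{eq:mgf} and Markov's inequality, the bad set has Gaussian measure at most $4e^{-R^2/(5\beta^2)}$.

Start two chains $(Z_i),(Z_i')$ independently from $\gamma$. Use the same proposals and the same uniform acceptance variables in both. If neither current state is bad, both chains accept the next proposal with probability at least $\frac12(1+e^R)^{-1}\ge e^{-R}/4$, and they agree from then on. Hence
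\[
p_J:=\Pr(Z_J\ne Z_J')\le4(J+2)e^{-R^2/(5\beta^2)}+\exp(-Je^{-R}/4).
\]
By the Jensen and Cauchy--Schwarz inequalities,
\[
\Var(P^J\phi)\le\tfrac12\E(\phi(Z_J)-\phi(Z_J'))^2\le2\sqrt{(J+1)p_J}\,\|\phi\|_4^2.
\]
For $J=\lceil e^{2R}\rceil$, our bound on $(J+1)p_J$ tends to zero as $R\to\infty$. A value of $R$ depending only on $\beta$ and $\theta$ therefore suffices.

\textbf{Step 3 - Sampling.} Given $y$, draw $t$ uniformly from $[0,\pi/2]$ and $\dot X_t\sim\gamma$. Set $X_t=y$ and recover $(X,X')$ by rotation. Replace $P^i\phi(X)$ and $P^i\phi(X')$ by the values of $\phi$ along chains started at $X$ and $X'$. With exact arc integrals, this gives an unbiased estimate of $\Psi\phi(y)$. For $y\sim\gamma$, its $L^4$ norm is at most $\kappa\sqrt d\|\phi\|_8$.

To obtain $V$, evaluate each arc integral by averaging over $n^4$ independent uniform nodes. The approximate integrals still satisfy \eqref{eq:mgf}, by Jensen's inequality, so the $L^4$ bound persists. For an arc between independent standard Gaussians, the integrand has $L^p$ norm $O_p(\beta)$. The quadrature error therefore has $L^p$ norm $O_p(\beta n^{-2})$ for each fixed $p$. In particular, the weight $a(X',X)e^{\omega_t}$ changes by at most $\kappa n^{-2}$ in $L^8$.

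Every arc used joins two of at most $2J+2$ independent standard Gaussians. Couple the exact and approximate chains through their proposals and acceptance variables. A union bound over pairs shows that some decision differs with probability at most $\kappa n^{-2}$. By H\"older's inequality, the exact and approximate vectors differ by at most $\kappa\sqrt d\,n^{-1/2}\|\phi\|_8$ in $L^2$. This bounds the bias. \qed

\subsection{Proof of Lemma~\ref{lem:compress}}

\textbf{Step 1 - The discarded blocks.} The matrix $\bar\Pi_tD_{[2t]}\bar\Pi_t$ has rank at most $L$, and $E_tA_tE_t$ is the residual of a best rank-$L$ approximation of $A_t$. Thus $\|E_tA_tE_t\|\le\delta_t$, and
\begin{equation}\label{eq:block}
\|E_tM_{2t}E_t\|\le2\delta_t\sqrt{(2t)!}.
\end{equation}

\textbf{Step 2 - An orthogonal decomposition.} The projectors $\Pi_t\otimes I_d^{\otimes(s-t)}$ decrease with $t$. Telescoping writes the identity as a sum of mutually orthogonal projectors:
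\[
I_d^{\otimes s}=\Pi_s+\sum_{t=1}^sE_t\otimes I_d^{\otimes(s-t)}.
\]
Apply this formula twice more to the trailing identity factor. It shows that $\Gamma_s$ is an orthogonal projector and that
\[
I-\Gamma_s=\sum_{t_1+t_2+t_3\le s}E_{t_1}\otimes E_{t_2}\otimes E_{t_3}\otimes I_d^{\otimes(s-t_1-t_2-t_3)},
\]
with at most $s^3$ mutually orthogonal terms. The rank bound follows because $\Pi_t$ has rank at most $L$ and $E_t$ has rank at most $Ld$.

\textbf{Step 3 - Positivity.} Fix one term. Let $t,t'$ be the two smallest of $t_1,t_2,t_3$, and put $r=s-t-t'$. Then $r\ge s/3$ and $t+t'\le2r$. Up to a permutation of indices, this term maps $D_{[s]}$ or $H_{[s]}$ to
\[
\frac1{\sqrt{s!}}\sum_jw_j\,a_j\otimes a_j'\otimes y_j,\qquad a_j=E_tk_j^{\otimes t},\quad a_j'=E_{t'}k_j^{\otimes t'},\quad\|y_j\|\le\beta^r.
\]
In the case of $H$, the factor $y_j$ includes $v_j$. Because the $w_j$ are positive, Cauchy--Schwarz applies with weights $w_iw_j$:
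\begin{align*}
\Big\|\sum_jw_j\,a_j\otimes a_j'\otimes y_j\Big\|^2
&\le\beta^{2r}\sum_{i,j}w_iw_j\,|\ip{a_i}{a_j}|\,|\ip{a_i'}{a_j'}|\\
&\le\beta^{2r}\Big(\sum_{i,j}w_iw_j\ip{a_i}{a_j}^2\Big)^{1/2}\Big(\sum_{i,j}w_iw_j\ip{a_i'}{a_j'}^2\Big)^{1/2}\\
&=\beta^{2r}\,\|E_tM_{2t}E_t\|\,\|E_{t'}M_{2t'}E_{t'}\|.
\end{align*}
Now use \eqref{eq:block}, $\sqrt{(2t)!}\le2^tt!$ and $s!\ge t!\,t'!\,r!$. The squared norm of the image is at most
\[
4\delta_t\delta_{t'}\,\frac{2^{t+t'}\beta^{2r}}{r!}\le4\delta_t\delta_{t'}\,\frac{(4\beta^2)^r}{r!}.
\]
Summing over the orthogonal terms completes the proof. \qed

\section{Related Work}\label{app:related}

\textbf{Analysis of prompt-based techniques.} The MoE interpretation and the question studied here come from \cite{le24,le25}. Those papers, and \cite{yan} for a single prompt expert, analyze global optimizers. Oymak et al.\ \cite{oymak} study early gradient steps of prompt-tuning in a contextual mixture model. Xu et al.\ \cite{xu} compare the SGD dynamics of tied and untied factorizations of an attention matrix, which is a different form of sharing.

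\textbf{Learning mixtures of experts and attention.} Algorithms for MoE models \cite{makkuva} and multi-head attention \cite{chenli} are known under geometric nondegeneracy conditions. Attention can also be learned from chosen inputs \cite{bhatta}. When $N=0$, the field $g(x)-x$ is the score of a Gaussian mixture. Polynomial approximations of such scores \cite{gkl,cks} lead to running times whose exponents grow with the required accuracy.

\textbf{Implicit moments.} The nested subspaces in Lemma~\ref{lem:compress}, and the randomized evaluation of Hermite tensors on them, come from Li and Liu \cite{liliu} and Diakonikolas and Kane \cite{dk}. These are the closest earlier techniques. They underlie recent polynomial-time algorithms for Gaussian location mixtures \cite{dodao} and for positive sums of ReLUs \cite{ddwz}; the latter paper also uses complex Gaussian vectors. In these problems the data supply unbiased estimates of the moment tensors. In ours they do not, because the output is a ratio. Lemma~\ref{lem:invert} and the linear error bound of Lemma~\ref{lem:compress} let us work with biased estimates and remove the bias by iteration. The Gaussian arcs are those of Maurey and Pisier \cite{pisier}, and the acceptance rule is Barker's \cite{barker}.

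\textbf{Lower bounds and low-degree learning.} Theorem~\ref{thm:lower} uses the hidden-direction method of \cite{dks} and the counting argument of \cite{szorenyi}. Condition \eqref{eq:hide} is a finite-order version of having a large generative exponent \cite{damian}, and moment-matching step functions were used in \cite{dkz}. The additional step here is to realize these conditions with softmax experts, including ones with bounded keys. Theorem~\ref{thm:cold} adapts the noise-sensitivity method of \cite{kos} and the dimension reduction of \cite{vempala} from convex sets to gradients of convex functions.

\end{document}
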